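# On the Overshoot of the Endemic Equilibrium in the Exact Stochastic Networked SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** For short sampling periods, the mean-field networked Susceptible-Infected-Susceptible (SIS) model does not overshoot its endemic equilibrium when it starts below it. For the Markov chain that the model approximates, the known comparison results bound only expected values. We show that the endemic equilibrium also bounds individual realizations, up to Gaussian fluctuations. We assume a strongly connected network above the mean-field threshold, positive curing rates and, in discrete time, the usual bound on the sampling period. If the initial states are independent, with infection probabilities at most the endemic ones, then every nonnegatively weighted count of infected nodes has a sub-Gaussian tail above its endemic value, uniformly in time. For symmetric infection rates the constant is absolute: it does not depend on the network, the rates or the distance to the threshold. For asymmetric rates the bound contains explicit node weights. We deduce a bound on the peak prevalence over exponentially long periods, which holds for any initial state up to a term that decays in time. Examples show that the exponent has the best possible order and that the weights cannot be omitted.

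## 1. INTRODUCTION

An SIS epidemic on a network of $N$ nodes is a Markov chain with $2^N$ states. Analysis and control design are usually carried out on its $N$-dimensional mean-field approximation, in continuous time (Van Mieghem et al., 2009) or in discrete time (Paré et al., 2020). Nowzari et al. (2016) give a survey.

Above the epidemic threshold, the approximation has an endemic equilibrium $x^*$. If the sampling period is short, a trajectory that starts below $x^*$ stays below it. This suggests using $x^*$ as a ceiling, for instance to size a treatment capacity.

A capacity, however, must withstand the peak of one random realization over a long period. Mean-field stability gives no direct information on that peak. On sparse networks the chain may behave very differently from the approximation, and near a threshold its fluctuations can be strongly amplified. In this paper we prove that $x^*$ is nevertheless a ceiling for the exact chain, and we determine the order of the safety margin that it needs.

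### 1.1 Related Work

Global stability of the endemic equilibrium in continuous time is due to Lajmanovich and Yorke (1976). In discrete time, Prasse and Van Mieghem (2019) proved convergence without overshoot from below, and remarked that a Markovian SIS process can overshoot. Liu et al. (2020) treated initial conditions above $x^*$ and proved global stability. Their proofs use two nonnegative matrices, $\Xi$ and $F$, on which our argument also rests. Persoons and Van Mieghem (2026) report proofs of network-independent $1/(1+t)$ convergence bounds for the continuous-time mean-field model with symmetric rates.

For the continuous-time chain, the mean-field solution bounds the infection probabilities from above (Donnelly, 1993; Cator and Van Mieghem, 2014; Simon and Kiss, 2018). This concerns expectations, and it does not make an overshoot unlikely when $N$ is large.

Concentration results on general networks were obtained by Sridhar and Kar (2023) and by Keliger and Ráth (2024) on bounded time intervals. Barbour et al. (2022) proved long-term concentration for Markov chains with a contractive coupling, a property that mean-field stability does not supply for the SIS chain on a general network. Farkaš et al. (2026) approximate the variance of the epidemic on configuration-model graphs. We know of no earlier Gaussian bound above $x^*$ that is uniform both in time and over networks.

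### 1.2 Contribution

We make two contributions.

First, we prove a sub-Gaussian no-overshoot inequality for the exact chain (Theorem 1). We use the assumptions of Liu et al. (2020), with positive curing rates. Let $Y$ be the fraction of infected nodes and $y^*$ its endemic value. For symmetric infection rates and independent initial states with $\mathbb E X(0)\le x^*$, the inequality gives

$$\mathbb P\big(Y(k)\ge y^*+\epsilon\big)\le e^{-N\epsilon^2/320}\qquad\text{for all }k\in\mathbb N\text{ and }\epsilon>0 .$$

There is no condition on degrees, expansion or spectral gap. For asymmetric rates, the exponent is divided by an explicit factor $\kappa\ge1$.

Second, we bound the peak of $Y$ over a whole time window and cover arbitrary initial states (Theorem 2). Both results pass to continuous time, where no sampling condition remains.

The proof searches the graphical construction of Harris (1978) backward in time, one node after another. Each search is completed to a branching process, so that it follows a mean-field recursion exactly even when the chain does not. A search stops when it meets the path left by an earlier one. This decomposition is in the spirit of the tree-graph bounds of Aizenman and Newman (1984) and the algorithm of Wilson (1996). Two further ingredients make the constant absolute: a randomized rule for aborting searches, and an energy inequality based on the Perron vectors of $F$.

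Section 2 introduces the two models. Section 3 contains the results and their proofs. Section 4 gives examples that show the limits of the results.

*Notations:* $\mathbb N$ is the set of nonnegative integers and $\rho(\cdot)$ is the spectral radius. Inequalities between vectors or matrices are entrywise, and $\ll$ means strict inequality in every entry. The entrywise product is $a\circ b$, and $t_+=\max\{t,0\}$. The all-one and all-zero vectors are $\mathbf 1$ and $\mathbf 0$. We write $\mathbb E[Z;A]$ for the expectation of $Z$ times the indicator of the event $A$.

## 2. PRELIMINARIES AND MODEL DESCRIPTION

This section presents the mean-field model, the node weights that enter our bounds, and the exact chain.

### 2.1 Networked Discrete-Time SIS Model

Consider $N\ge2$ nodes. Let $\beta_{ij}\ge0$ be the rate at which $j$ infects $i$, let $\delta_i$ be the curing rate of $i$, and let $h>0$ be the sampling period. We absorb $h$ into the parameters by setting $b_{ij}=h\beta_{ij}$, $d_i=h\delta_i$, $B=[b_{ij}]$ and $D=\operatorname{diag}(d_i)$. The mean-field model is

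$$x(k+1)=f(x(k)),\qquad f(x)=(I-D)x+(\mathbf 1-x)\circ Bx . \tag{1}$$

*Assumption 1.* The matrix $B$ is irreducible, and $\delta_i>0$ for all $i$.

*Assumption 2.* For all $i$, $h(\delta_i+\sum_j\beta_{ij})\le1$.

*Assumption 3.* $\rho(I-D+B)>1$.

*Lemma 1.* (Lajmanovich and Yorke, 1976; Paré et al., 2020) Under Assumptions 1–3, model (1) has exactly one nonzero equilibrium $x^*$ in $[0,1]^N$, and $\mathbf 0\ll x^*\ll\mathbf 1$.

The Jacobian of $f$ is

$$J(x)=I-D-\operatorname{diag}(Bx)+\operatorname{diag}(\mathbf 1-x)B ,$$

and substitution gives $f(x)=J(x/2)x$. By Assumption 2, $J(x)$ is nonnegative on $[0,1]^N$, so $f$ is monotone there. The entries of $J(x)$ are also nonincreasing in $x$. With $\Xi=J(x^*)$, it follows that

$$\mathbf 0\le f(x')-f(x)\le\Xi(x'-x)\qquad\text{if }x^*\le x\le x'\le\mathbf 1 . \tag{2}$$

In particular, a trajectory that starts above $x^*$ stays above $x^*$.

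### 2.2 Node Weights

Put $\gamma_i=d_i+(Bx^*)_i\in(0,1)$ and $\Gamma=\operatorname{diag}(\gamma_i)$. The matrix $F=I-\Gamma+B$ of Liu et al. (2020) is nonnegative and irreducible, and the equilibrium equation reads $Fx^*=x^*$. By the Perron–Frobenius theorem, $F$ has a left eigenvector $v\gg\mathbf 0$ for the eigenvalue $1$, unique up to scaling. Thus

$$Bx^*=\Gamma x^*,\qquad B^\top v=\Gamma v . \tag{3}$$

Set $\pi_i=v_i/x_i^*$, with $v$ scaled so that $\max_i\pi_i=1$. Define

$$\|c\|_*^2=\sum_i\frac{c_i^2}{\pi_i},\qquad \kappa=\frac1N\sum_i\frac1{\pi_i}.$$

None of $x^*$, $\pi$ and $\kappa$ depends on $h$. Two special cases follow from (3).

- If $B$ is symmetric, then $v=x^*$. Hence $\|\cdot\|_*$ is the Euclidean norm and $\kappa=1$, whatever the curing rates.
- If $\beta_{ij}=\beta_ia_{ij}$ with $[a_{ij}]$ symmetric, then $\pi_i=\beta_{\min}/\beta_i$. Hence $\kappa$ is the average of the $\beta_i$ divided by their minimum.

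### 2.3 The Exact Markov Chain

Let $X(k)\in\{0,1\}^N$ indicate the infected nodes. In each step the nodes update independently. An infected node $i$ recovers with probability $d_i$, and a healthy node $i$ becomes infected with probability $(BX(k))_i$. Thus $\mathbb E[X(k+1)\mid X(k)]=f(X(k))$. We write

$$Y(k)=\tfrac1N\mathbf 1^\top X(k),\qquad y^*=\tfrac1N\mathbf 1^\top x^* .$$

Under Assumption 2, the chain can be built from independent *marks*, one for each pair $(i,k)$ with $k\ge1$, as in Table 1. We call $X_i(0)$ the mark at $(i,0)$. In this construction, $X(k)$ is a nondecreasing function of $X(0)$.

Table 1. The mark at $(i,k)$ for $k\ge1$

| Mark | Probability | Value of $X_i(k)$ |
| --- | --- | --- |
| cure | $d_i$ | $0$ |
| contact with $j$ | $b_{ij}$ | $\max\{X_i(k-1),X_j(k-1)\}$ |
| idle | $1-d_i-\sum_jb_{ij}$ | $X_i(k-1)$ |

## 3. MAIN RESULTS

We begin with the energy inequality. In its application, $q$ measures the influence of an infection on the final count, while $m$ and $n$ count the visits of a search.

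*Lemma 2.* Let Assumptions 1–3 hold. Let $T\in\mathbb N$, $c\ge\mathbf 0$, and $x^*\le u(k)\le\mathbf 1$ for $0\le k<T$. Put

$$r(0)=\mathbf 1,\qquad r(k)=(D+B)u(k-1)\quad(1\le k\le T). \tag{4}$$

Suppose that $\mathbf 0\le n(k)\le m(k)$ for $0\le k\le T$, and that

$$q(T)=m(T)=c,\qquad q(k-1)=\Xi^\top q(k),\qquad m(k-1)=J\big(u(k-1)/2\big)^\top n(k). \tag{5}$$

Then

$$\sum_{k=0}^T\sum_iq_i(k)\Big(m_i(k)-n_i(k)+\tfrac14r_i(k)n_i(k)\Big)\le4\|c\|_*^2 . \tag{6}$$

**Proof.** Define

$$w_i=1-\tfrac12x_i^*,\qquad \mu_i=\frac{w_i}{\pi_i}\ge\frac12,\qquad \theta_i=w_i\gamma_i=d_i+\tfrac12(Bx^*)_i\in(0,1),$$

and let $\mathcal H(g)=\sum_i\mu_ig_i^2$. We first show that, for all $\xi,\chi\in\mathbb R^N$,

$$\mathcal H\big((\mathbf 1-\theta)\circ\xi+B^\top(w\circ\chi)\big)\le\sum_i\mu_i\big((1-\theta_i)\xi_i^2+\theta_i\chi_i^2\big). \tag{7}$$

Write $z=B^\top(w\circ\chi)$. Convexity gives

$$\big((1-\theta_j)\xi_j+z_j\big)^2\le(1-\theta_j)\xi_j^2+z_j^2/\theta_j .$$

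The Cauchy–Schwarz inequality and (3) give $z_j^2\le\gamma_jv_j\sum_ib_{ij}w_i^2\chi_i^2/v_i$. Since $\mu_j\gamma_jv_j/\theta_j=x_j^*$, we obtain

$$\sum_j\frac{\mu_jz_j^2}{\theta_j}\le\sum_i\frac{(Bx^*)_i\,w_i^2\chi_i^2}{v_i}=\sum_i\mu_i\theta_i\chi_i^2 .$$

This proves (7).

Now fix $k\ge1$. Write $q,m,n,r$ for the values at time $k$, and put $u=u(k-1)$ and $g=q+n$. Introduce the nonnegative vectors

$$\ell=\tfrac12(Bx^*)\circ q+\tfrac12\big(B(u-x^*)\big)\circ n,\qquad \ell'=\tfrac12x^*\circ q+\tfrac12(u-x^*)\circ n .$$

By (5), $q(k-1)+m(k-1)=(\mathbf 1-\theta)\circ\xi+B^\top(w\circ\chi)$, where

$$\begin{aligned}(1-\theta_i)\xi_i&=(1-\gamma_i)q_i+\big(1-d_i-\tfrac12(Bu)_i\big)n_i=(1-\theta_i)g_i-\ell_i,\\ w_i\chi_i&=(1-x_i^*)q_i+\big(1-\tfrac12u_i\big)n_i=w_ig_i-\ell_i' .\end{aligned}$$

Both $\xi_i$ and $\chi_i$ lie in $[0,g_i]$, so $\xi_i^2\le g_i\xi_i$ and $\chi_i^2\le g_i\chi_i$. Hence (7) yields

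$$\mathcal H\big(q(k-1)+m(k-1)\big)\le\mathcal H(g)-\sum_i\mu_ig_i(\ell_i+\gamma_i\ell_i').$$

Each of $g_iq_i$ and $g_in_i$ is at least $q_in_i$. Therefore $g_i\ell_i\ge\frac12(Bu)_iq_in_i$ and $g_i\ell_i'\ge\frac12u_iq_in_i$. With $\mu_i\ge\frac12$ and $\gamma_i\ge d_i$, this gives

$$\mathcal H(q+n)-\mathcal H\big(q(k-1)+m(k-1)\big)\ge\tfrac14\sum_iq_ir_in_i . \tag{8}$$

At every time $k\ge0$ we also have

$$\mathcal H(q+m)-\mathcal H(q+n)\ge\sum_i2\mu_iq_i(m_i-n_i)\ge\sum_iq_i(m_i-n_i). \tag{9}$$

Finally, $\mathcal H(q(0)+n(0))\ge\frac14\sum_iq_i(0)n_i(0)$. Add this inequality to (8) and (9), summed over $k$. The left sides telescope to $\mathcal H(2c)\le4\|c\|_*^2$, which proves (6). ∎

### 3.1 Overshoot at a Given Time

*Theorem 1.* Let Assumptions 1–3 hold, and let the components of $X(0)$ be independent (possibly deterministic). Let $x(k)$ be a trajectory of (1) in $[0,1]^N$ with $x(0)\ge x^*$ and $x(0)\ge\mathbb EX(0)$. Then, for every $T\in\mathbb N$ and every $c\ge\mathbf 0$,

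$$\mathbb E\exp\big(c^\top(X(T)-x(T))\big)\le\exp\big(80\|c\|_*^2\big). \tag{10}$$

Consequently, for $c\ne\mathbf 0$ and $R>0$,

$$\mathbb P\big(c^\top X(T)\ge c^\top x(T)+R\big)\le\exp\Big(-\frac{R^2}{320\|c\|_*^2}\Big). \tag{11}$$

If $\mathbb EX(0)\le x^*$, both bounds hold with $x(T)=x^*$.

**Proof.** Inequality (11) follows from (10) by Markov's inequality, after multiplying $c$ by $R/(160\|c\|_*^2)$. We prove (10). By monotonicity in the initial state, we may assume that $\mathbb EX(0)=x(0)$. Put $q(k)=(\Xi^\top)^{T-k}c$. A *point* is a pair $(i,k)$ with $0\le k\le T$.

*Step 1: A randomized search.* Fix a set $U$ of points. For $k=0,\dots,T$ in turn, define $r(k)$ by (4) and set

$$s_i(k)=\begin{cases}1,&\text{if }(i,k)\in U\text{ or }q_i(k)>\frac1{10},\\[1mm] \dfrac{5q_i(k)r_i(k)}{2+5q_i(k)r_i(k)},&\text{otherwise,}\end{cases}$$

$$u(k)=s(k)+(\mathbf 1-s(k))\circ f(u(k-1)).$$

For $k=0$, read $f(u(-1))$ as $x(0)$. By induction, $x^*\le x(k)\le u(k)\le\mathbf 1$. Call a point *ordinary* if it falls under the second case in the definition of $s$. At an ordinary point,

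$$(1-s_i(k))\,q_i(k)\,r_i(k)=\tfrac25\,s_i(k). \tag{12}$$

A *call* at $(i,k)$ succeeds or fails by the following rules. All random choices are fresh and independent.

1. With probability $s_i(k)$, the call succeeds at once. If $(i,k)\notin U$, we call this an *abort*.
2. Otherwise the call *opens* the point: it draws a mark with the law of the mark at $(i,k)$.
   - If $k=0$, it succeeds exactly when the mark is $1$.
   - On a cure mark, it fails.
   - On an idle mark, it returns the result of its *own subcall*, a call at $(i,k-1)$.
   - On a contact with $j$, it orders two subcalls uniformly at random: the own subcall at $(i,k-1)$ and a *neighbor subcall* at $(j,k-1)$. It makes the second only if the first fails, and it succeeds if either succeeds.

A *search* from $i$ is a call at $(i,T)$ together with all the calls that it generates. When one call succeeds, all calls in progress succeed and the search ends. The successful calls therefore form a single chain, with at most one abort, at its end. The *trace* $\tau$ is the set of points opened by successful calls.

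We check by induction that a call at $(i,k)$ succeeds with probability $u_i(k)$. This is clear for $k=0$. For $k\ge1$, a call that opens $(i,k)$ makes its own subcall, and a neighbor subcall at $j$, with respective probabilities

$$1-d_i-\tfrac12(Bu(k-1))_i\qquad\text{and}\qquad\big(1-\tfrac12u_i(k-1)\big)b_{ij}. \tag{13}$$

These are the two parts of row $i$ of the matrix $M(k)=J(u(k-1)/2)$. Each subcall uses fresh randomness, and at most one succeeds. The claim follows from $M(k)u(k-1)=f(u(k-1))$.

Let $\alpha_i(k)$ be the probability that a call at $(i,k)$ succeeds through an abort, at that point or further down its chain. Let $\hat s$ equal $s$ outside $U$ and $0$ on $U$. Then $\alpha\le u$, $\alpha(0)=\hat s(0)$, and for $k\ge1$,

$$\begin{aligned}u(k)&=s(k)+(\mathbf 1-s(k))\circ M(k)u(k-1),\\ \alpha(k)&=\hat s(k)+(\mathbf 1-s(k))\circ M(k)\alpha(k-1).\end{aligned} \tag{14}$$

*Step 2: Successive searches dominate the chain.* Given nodes $i_1,\dots,i_p$, possibly repeated, run searches from them in this order. Start with $U=\emptyset$. After each search, add its trace to $U$ and recompute $s$.

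We couple the searches with the chain. The first time a point is opened in the whole sequence, use the chain's mark at that point. At later openings, use independent copies. Every variable read has not been read before, so the searches have the law described in Step 1.

We claim that $X_i(k)=0$ whenever a call at $(i,k)$ fails. We argue by induction on the order in which calls end. A failed call has opened its point, so that point is not in $U$. There are two cases.

- The call used the chain's mark. All subcalls required by that mark have failed, so Table 1 and the induction hypothesis give $X_i(k)=0$. For $k=0$, the mark itself is $0$.
- An earlier call opened the same point. That call had already ended, because the other calls in progress have larger time indices. Had it succeeded, its search would have ended and the point would now be in $U$. So it failed, and the induction hypothesis applies.

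Thus all $p$ searches succeed whenever $X_{i_1}(T)=\dots=X_{i_p}(T)=1$.

For a general starting set $U$, define

$$P_p(U)=\sum_{i_1,\dots,i_p}c_{i_1}\cdots c_{i_p}\,\mathbb P(\text{all }p\text{ searches succeed}),\qquad P_0(U)=1 .$$

Let $\mathbb E_{i,U}$ refer to one search from $i$ with the set $U$. Expanding $(c^\top X(T))^p$ gives the first relation below, and conditioning on the first search gives the second:

$$\mathbb E\big[(c^\top X(T))^p\big]\le P_p(\emptyset),\qquad P_{p+1}(U)=\sum_ic_i\,\mathbb E_{i,U}\big[P_p(U\cup\tau);\text{success}\big]. \tag{15}$$

*Step 3: The effect of earlier traces.* Put $\omega_U(i,k)=d_i$ if $(i,k-1)\in U$, and $\omega_U(i,k)=1$ otherwise. Define

$$\Psi(U)=\sum_{(i,k)\in U}q_i(k)\,\omega_U(i,k).$$

We show that

$$c^\top\big(u(T)-\alpha(T)\big)\le c^\top x(T)+\Psi(U). \tag{16}$$

Let $x^U_i(k)$ be the success probability of a call when aborts are switched off. Run the two versions with the same marks and orders. If the original call succeeds without an abort, the other version makes the same calls and also succeeds. Hence $u-\alpha\le x^U$.

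The sequence $x^U$ equals $1$ on $U$. Outside $U$, it equals $x_i(0)$ for $k=0$ and $f_i(x^U(k-1))$ for $k\ge1$. Thus $z=x^U-x\ge\mathbf 0$. For $(i,k)\in U$ with $k\ge1$, we have

$$1-f_i(x^U(k-1))\le\omega_U(i,k),$$

because $f_i(x')=1-d_i$ whenever $x'_i=1$. By (2), with $z(-1)=\mathbf 0$,

$$z_i(k)\le(\Xi z(k-1))_i+\omega_U(i,k)\,1_{\{(i,k)\in U\}}.$$

Iterating gives $c^\top z(T)\le\Psi(U)$, which proves (16).

*Step 4: The cost of a new trace.* Charge the calls in a successful chain as follows.

- A call that opens $(i,k)$ and succeeds through its own subcall pays $d_iq_i(k)$.
- Any other successful call that opens $(i,k)$ pays $q_i(k)$.
- An abort pays $1/10$, and a call at a point of $U$ pays nothing.

Let $L\ge0$ be the total charge. Then

$$\Psi(U\cup\tau)\le\Psi(U)+L . \tag{17}$$

Indeed, enlarging $U$ does not increase any weight $\omega$. If a call at $(i,k)$ succeeds through its own subcall, then $(i,k-1)\in U\cup\tau$ unless that subcall aborted. In the latter case the abort pays for $(i,k)$, since opened points have $q_i(k)\le1/10$.

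For a call at $(i,k)$, let $\Lambda_i(k)=\mathbb E[e^L;\text{success}]$, where $L$ is the charge of the chain that starts at this call. In the manner of the lemma of Khasminskii (1959), we prove by induction on $k$ that

$$\Lambda(k)\le u(k)+\alpha(k). \tag{18}$$

On $U$, both sides equal $1$. At the other non-ordinary points, they equal $e^{1/10}$ and $2$.

At an ordinary point, write $s,q,r$ for the values there. We use $e^t\le1+1.06\,t$ for $0\le t\le1/10$. For $k=0$, (12) gives

$$\Lambda_i(0)=se^{1/10}+(1-s)e^{q}x_i(0)\le1.106\,s+0.424\,s+(1-s)x_i(0)\le u_i(0)+\alpha_i(0).$$

For $k\ge1$, (13) gives, with the vectors on the right taken at time $k-1$,

$$\Lambda_i(k)=se^{1/10}+(1-s)\Big[e^{d_iq}\big(1-d_i-\tfrac12(Bu)_i\big)\Lambda_i+e^{q}\big(1-\tfrac12u_i\big)(B\Lambda)_i\Big].$$

By induction, $\Lambda\le u+\alpha\le2u$ at time $k-1$. The square bracket is therefore at most $\big(M(k)(u+\alpha)\big)_i+2.12\,qr$. By (12),

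$$\Lambda_i(k)\le1.106\,s+0.848\,s+(1-s)\big(M(k)(u+\alpha)\big)_i .$$

Since $1.106+0.848<2$, the right side is at most $u_i(k)+\alpha_i(k)$ by (14). This proves (18).

*Step 5: Aborts are rare.* Define $m$ and $n$ by (5), with $n(k)=(\mathbf 1-s(k))\circ m(k)$. Iterating (14) gives

$$c^\top\alpha(T)=\sum_{k=0}^T\sum_i\hat s_i(k)m_i(k).$$

On $U$, the summand is zero. At an ordinary point, it equals $\frac52q_ir_in_i$ by (12). At the remaining points, $n_i=0$ and $q_i>1/10$, so it is at most $10q_i(m_i-n_i)$. The sum is thus at most ten times the left side of (6), and Lemma 2 gives

$$c^\top\alpha(T)\le40\|c\|_*^2 .$$

Put $A=c^\top x(T)+80\|c\|_*^2$. Since $u+\alpha=(u-\alpha)+2\alpha$, (16) and (18) show that, for every $U$,

$$\sum_ic_i\,\mathbb E_{i,U}\big[e^L;\text{success}\big]\le A+\Psi(U). \tag{19}$$

*Step 6: Summing the moments.* Let $Z_p(\lambda,U)=\sum_{j=0}^p\lambda^jP_j(U)/j!$. We claim that

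$$Z_p(\lambda,U)\le e^{\lambda(A+\Psi(U))}\qquad\text{for all }U\text{ and }0\le\lambda\le1 .$$

This holds for $p=0$. If it holds for $p$, then (15), (17) and (19) give

$$\begin{aligned}Z_{p+1}(\lambda,U)&=1+\int_0^\lambda\sum_ic_i\,\mathbb E_{i,U}\big[Z_p(t,U\cup\tau);\text{success}\big]\,dt\\ &\le1+\int_0^\lambda\big(A+\Psi(U)\big)e^{t(A+\Psi(U))}\,dt=e^{\lambda(A+\Psi(U))},\end{aligned}$$

where we used $e^{tL}\le e^L$ for $t\le1$. Take $\lambda=1$ and $U=\emptyset$, and let $p\to\infty$. By (15), $\mathbb E\,e^{c^\top X(T)}\le e^A$, which is (10). ∎

*Remark 1.* The vector $c$ may select any subpopulation. Suppose that $B$ is symmetric and $\mathbb EX(0)\le x^*$ in Theorem 1. Then the number of infected nodes in a nonempty set $S$ exceeds $\sum_{i\in S}x_i^*$ by $R$ with probability at most $e^{-R^2/(320|S|)}$. Up to the constant, this is Hoeffding's bound for independent nodes.

*Remark 2.* The proof never estimates how a perturbation propagates in the chain itself. Such a perturbation can grow exponentially when the chain is far below $x^*$. The success probabilities of the searches, by contrast, never fall below $x^*$, and in that region $\Xi$ and $F$ control the dynamics.

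### 3.2 Peak Prevalence for General Initial Conditions

To treat initial conditions that are not below $x^*$, we bound the mean-field excess. The decaying bound in the next lemma is a discrete-time, weighted counterpart of the estimates reported by Persoons and Van Mieghem (2026). We read $4/0$ as $\infty$.

*Lemma 3.* Under Assumptions 1–3, every trajectory of (1) with $x^*\le x(0)\le\mathbf 1$ satisfies

$$\frac1N\mathbf 1^\top x(k)-y^*\le\sqrt\kappa\,\min\Big\{\frac{\|x(0)-x^*\|_2}{\sqrt N},\ \frac4{\delta_{\min}hk}\Big\}.$$

**Proof.** Let $z=x-x^*\ge\mathbf 0$ and $\zeta_k=\big(\frac1N\sum_i\pi_iz_i(k)^2\big)^{1/2}$. By the Cauchy–Schwarz inequality, the left side is at most $\sqrt\kappa\,\zeta_k$. With quantities on the right taken at time $k$,

$$z_i(k+1)=(1-\gamma_i)z_i+(1-x_i)\gamma_i\,\frac{(Bz)_i}{\gamma_i}.$$

The coefficients $1-\gamma_i$ and $(1-x_i)\gamma_i$ sum to $1-\gamma_ix_i\le1/(1+\gamma_ix_i)$. The Cauchy–Schwarz inequality therefore gives

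$$(1+\gamma_ix_i)\,z_i(k+1)^2\le(1-\gamma_i)z_i^2+(Bz)_i^2/\gamma_i .$$

It also gives $(Bz)_i^2\le\gamma_ix_i^*\sum_jb_{ij}z_j^2/x_j^*$. By (3), $\sum_i\pi_i(Bz)_i^2/\gamma_i\le\sum_j\pi_j\gamma_jz_j^2$. Hence

$$\frac1N\sum_i\pi_i\big(1+\gamma_ix_i(k)\big)z_i(k+1)^2\le\zeta_k^2 . \tag{20}$$

Thus $\zeta_k$ is nonincreasing, which proves the first bound.

For the second bound, monotonicity allows us to take $x(0)=\mathbf 1$. This trajectory is nonincreasing, so $x_i(k)\ge z_i(k+1)$. Since $\sum_i\pi_i\le N$, Hölder's inequality and (20) give

$$\zeta_{k+1}^2(1+d_{\min}\zeta_{k+1})\le\zeta_k^2 .$$

We have $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$. Therefore $1/\zeta_{k+1}\ge1/\zeta_k+d_{\min}/4$ whenever $\zeta_{k+1}>0$, and so $\zeta_k\le4/(d_{\min}k)$. ∎

*Theorem 2.* Let Assumptions 1–3 hold. If the components of $X(0)$ are independent, put

$$\sigma=\Big(\frac1N\sum_i\big(\mathbb EX_i(0)-x_i^*\big)_+^2\Big)^{1/2},$$

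and otherwise put $\sigma=1$. For $t_0\ge0$, let $\eta=\sqrt\kappa\,\min\{\sigma,\,4/(\delta_{\min}t_0)\}$. Then, for all $t>0$ and $\epsilon>0$,

$$\mathbb P\Big(\max_{k:\ t_0\le hk\le t_0+t}Y(k)\ge y^*+\eta+\epsilon\Big)\le\Big(2+\frac{8\delta_{\max}t}{\epsilon}\Big)\exp\Big(-\frac{N\epsilon^2}{1280\,\kappa}\Big). \tag{21}$$

**Proof.** The dependent case follows from the independent case by conditioning on $X(0)$. In the independent case, take $x_i(0)=\max\{x_i^*,\mathbb EX_i(0)\}$. By Lemma 3 and (11) with $c=\mathbf 1$,

$$\mathbb P\big(Y(k)\ge y^*+\eta+\epsilon/2\big)\le e^{-N\epsilon^2/(1280\kappa)}\qquad\text{if }hk\ge t_0 . \tag{22}$$

Let $l=\lfloor\epsilon/(4d_{\max})\rfloor$. Split the times in the window into consecutive blocks of $l+1$ times, the last possibly shorter. There are at most $1+4\delta_{\max}t/\epsilon$ blocks.

Consider the first time in the window at which $Y\ge y^*+\eta+\epsilon$. The later marks are independent of the past. The expected fraction of nodes that receive a cure mark in the rest of the block is at most $ld_{\max}\le\epsilon/4$. By Markov's inequality, this fraction is at most $\epsilon/2$ with conditional probability at least $1/2$. In that case the event in (22) occurs at the last time of the block. A union bound over the blocks gives (21). ∎

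Three cases are of particular interest.

- For independent initial states with $\mathbb EX(0)\le x^*$, we have $\eta=0$.
- For an outbreak started by a fixed set of $n_0$ infected nodes, $\eta\le\sqrt{\kappa n_0/N}$ from time zero.
- For any initial state, $\eta\le\epsilon$ once $t_0\ge4\sqrt\kappa/(\delta_{\min}\epsilon)$. For symmetric rates, this waiting time does not depend on the network.

None of the constants involves $h$, so the results extend to the continuous-time chain. In that chain, node $i$ recovers at rate $\delta_i$ and is infected at rate $\sum_j\beta_{ij}X_j$.

*Corollary 1.* Let Assumption 1 hold, and suppose that $[\beta_{ij}]-\operatorname{diag}(\delta_i)$ has an eigenvalue with positive real part. Then Theorems 1 and 2 hold for the continuous-time chain. In Theorem 1, $x$ now solves $\dot x_i=(1-x_i)\sum_j\beta_{ij}x_j-\delta_ix_i$. In (21), the maximum is taken over all real times in $[t_0,t_0+t]$.

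**Proof.** Assumptions 2 and 3 hold for all small $h$. The one-step transition matrix is $I+hQ+O(h^2)$, where $Q$ is the generator of the continuous-time chain. As $h\to0$, the finite-dimensional distributions converge, and (1) converges to the differential equation. This gives (10) and (11).

It also gives (21) for the maximum over any finite set of times in $(t_0,t_0+t)$. Let these sets increase to a dense set. The paths are piecewise constant and right-continuous, and almost surely have no jump at $t_0+t$, so (21) follows. ∎

## 4. EXAMPLES

The following examples are computed analytically, with $h=1$. In the first three, $\delta_i=1/3$ and every row of $B$ sums to $2/3$, so Assumptions 1–3 hold and $x^*=\frac12\mathbf 1$. Their initial states are independent with mean $1/2$.

*Example 1 (the exponent has the best possible order).* Let $b_{ij}=2/(3N)$ for all $i,j$. Fix $0<\epsilon\le1/200$ and let $N\to\infty$. By Theorem 2, with probability tending to one, $Y$ stays below $\frac12+\epsilon$ until time $e^{N\epsilon^2/1300}$. We show that it reaches this level by time $e^{20N\epsilon^2}$.

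The conditional mean of $Y(k+1)$ is $\phi(Y(k))$, where $\phi(y)=\frac23y(2-y)$. The map $\phi$ is increasing, and $\phi(\frac25)=\frac25+\frac2{75}$. By Hoeffding's inequality, a step from $Y\ge\frac25$ to $Y<\frac25$ has probability at most $e^{-N/704}$. With probability tending to one, no such step occurs by time $e^{20N\epsilon^2}$.

The iterates of $\phi$ from $\frac25$ converge to $\frac12$. Hence, from $Y\ge\frac25$, the chain reaches $Y\ge\frac12-\epsilon$ with probability at least $1/2$ in a number of steps that depends only on $\epsilon$.

If $|Y-\frac12|\le\epsilon$, the next number of infected nodes is a sum of two independent binomial variables whose parameters $p$ satisfy $p(1-p)\ge0.22$. The relative entropy of $p+2\epsilon$ with respect to $p$ is at most $4\epsilon^2/0.22$. By Stirling's formula, both binomial proportions exceed their means by at least $2\epsilon$ with probability at least $e^{-19N\epsilon^2}$ for large $N$. This brings $Y$ to at least $\frac12+\epsilon$. Repeating the attempt until time $e^{20N\epsilon^2}$ succeeds with probability tending to one.

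*Example 2 (the weights cannot be omitted).* Take a hub $0$ and $N-1$ leaves, with $b_{i0}=2/3$ and $b_{0i}=2/(3(N-1))$ for every leaf $i$. By (3), $\pi_0=1$ and $\pi_i=1/(N-1)$, so $\kappa\sim N$.

The hub is initially infected with probability $1/2$. Given this, the leaves are infected at time $1$ independently with probability $2/3$. For any $0<\epsilon<1/6$, an overshoot by $\epsilon$ therefore has probability at least $1/2-o(1)$. No bound that decays in $N$ can hold for all asymmetric networks.

*Example 3 (there is no matching lower-tail bound).* Take a ring with an even number of nodes and symmetric edge weights alternating between $2/3-b$ and $b$, where $b>0$ is small. The heavy edges divide the nodes into pairs.

A pair is healthy at time $k$ if its two nodes have received cure marks in a common step and neither has had a contact along a light edge. Hence

$$\mathbb EY(k)\le(8/9)^k+2kb .$$

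For suitable $k$ and $b$, this is arbitrarily small, uniformly in $N$, although $y^*=1/2$. Theorem 1 thus covers networks on which the mean-field model is inaccurate.

*Example 4 (the sampling condition matters).* The chain is well defined under the weaker conditions $d_i\le1$ and $\sum_jb_{ij}\le1$, but these do not suffice for Theorem 1.

Take two groups of $N/2$ nodes, with $b_{ij}=2/N$ between the groups and $b_{ij}=0$ within them. Let the curing rates be $1$ in the first group and $1/4$ in the second. The endemic levels are $3/8$ and $3/5$.

Start with the first group healthy and the nodes of the second group independently infected with probability $3/5$. Then $B$ is symmetric and $\mathbb EX(0)\le x^*$. Yet the infected fraction of the first group at time $1$ converges in probability to $3/5>3/8$.

## 5. CONCLUSION

Under Assumptions 1–3, the no-overshoot property of the mean-field SIS model extends to the exact chain, up to sub-Gaussian fluctuations. For symmetric infection rates, the fluctuation bound is the same on every network and at every time. For asymmetric rates, it is weighted by the Perron vectors of the matrix that proves mean-field global stability. The endemic equilibrium therefore yields a guarantee on the peak prevalence of a single realization, in discrete and in continuous time.

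The constant $80$ in (10) has not been optimized. Its best value remains open, as does the extension to models with immunity, whose chains are not monotone.
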